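# Bound-Founded Semantics for Answer Set Programming with Constraints: Modular Translations and Strong Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical models of *clingo*[DL] arise by forming stable models and then minimizing their integer values. Cabalar et al. characterized them, for normal programs with difference constraints, as equilibrium models in the Bound-founded Logic of Here-and-There ($\mathrm{HT}_b$). We extend this correspondence to theories with arbitrary connectives, complemented constraint atoms, and partially ordered domains, as far as modularity permits. We give one translation, without auxiliary variables, that is correct on a union-closed class of theories containing the facts whenever any modular translation is. We also identify a condition, tameness, that guarantees correctness. For such classes of finite theories with linear integer constraints, tameness is necessary as soon as the class contains certain one-premise rules. Finally, for programs with difference or linear integer constraints, we refine the correspondence so that strong equivalence coincides with equivalence in $\mathrm{HT}_b$. Deciding it is coNP-complete for finite programs.

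## 1 Introduction

Extensions of Answer Set Programming (ASP) with numeric constraints usually admit infinitely many solutions, from which a solver must select. The system *clingo*[DL] [10] reports stable models whose integer values are minimal. Cabalar, Fandinno, Rühling, Schaub, Schellhorn, and Wanko [2] recently gave this two-step selection a logical account. Their main result [2, Theorem 2] identifies the selected, or *canonical*, models of a program with the equilibrium models (cf. [14]) of a translation $\tau_b$ into the Bound-founded Logic of Here-and-There ($\mathrm{HT}_b$; [3]), a logic that reconstructs the founded bounds of [1]. The result covers difference constraints and rules with at most one head atom, and it treats all body constraints as external.

In this paper, we determine how far the correspondence extends, and we strengthen what it preserves. Two theories over the natural numbers, both without external atoms, illustrate the obstacles:

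$$\{\,x-y\le-2\ \vee\ y-x\le 0\,\} \tag{1}$$

$$\{\,x-y\le-1,\quad x-y\le-2\to p\,\} \tag{2}$$

The only canonical model of (1) is $\{(x,0),(y,0)\}$, whereas $\tau_b$ also produces $\{(x,0),(y,2)\}$. A different translation repairs this. The difficulty with (2) is of another kind. Its canonical model $\{(p,\mathbf t),(x,0),(y,2)\}$ disappears when we add the fact $p$, although it satisfies $p$. Equilibrium models never behave in this way.

Our main result, Theorem 1, separates the two situations. It provides a translation $\tau_u$ that is correct for all *tame* theories. These include the programs of [2], their extension by disjunction and nested formulas, and theories like (1). On any union-closed class containing the facts, $\tau_u$ succeeds whenever some modular translation does, even one with private auxiliary variables and no size bound. If the signature offers lower bounds and satisfies a chain condition, the finite tame theories form the greatest translatable class of finite theories that contains the facts and certain one-premise rules. Throughout, atoms have complements and are false when one of their finitely many variables is undefined.

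One purpose of the correspondence in [2] is the study of strong equivalence. However, $\tau_b$ distinguishes programs that no context can tell apart. We show that a small modification yields an exact characterization for difference and linear integer constraints (Theorem 3). The closest earlier result is that of [5], which carries the theorem of Lifschitz, Pearce, and Valverde [11] over to the Logic of Here-and-There with Constraints ($\mathrm{HT}_c$; [6]). It does not minimize values, and we show that its criterion is insufficient for canonical models. Strong equivalence under a separately specified preference relation is studied in [8].

Section 2 recalls $\mathrm{HT}_b$, and Section 3 defines canonical models and tameness. Section 4 contains the main result. Section 5 turns to programs and strong equivalence. Section 6 treats complexity, including a limit on non-modular translations, and Section 7 concludes.

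## 2 The Bound-founded Logic of Here-and-There

Following [2], a *signature* $\Sigma$ consists of sorts, variables of each sort, a non-empty partially ordered domain for each sort, and atoms. We write $\preceq$ for all domain orders. A *valuation* $v$ is a partial, sort-respecting assignment of values to variables, viewed as a set of pairs. Its restriction to a set $Y$ of variables is $v|_Y$. Each atom $c$ denotes a set of valuations, and $v\models c$ expresses membership in it. A *solution* of a set of atoms is a valuation satisfying all of them.

We assume the following throughout.

- **(A1)** Each atom $c$ has a finite set $\mathit{vars}(c)$ of variables. Whether $v\models c$ depends only on $v|_{\mathit{vars}(c)}$, and $v\models c$ implies $\mathit{vars}(c)\subseteq\mathit{dom}(v)$.
- **(A2)** Each atom $c$ has a complement $\overline c$ with the same variables. Exactly one of the two holds when these variables are defined.
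- **(A3)** For each variable $x$, there is an atom $\mathit{def}(x)$, with sole variable $x$, that holds iff $x$ is defined.

Variables of the truth sort have domain $\{\mathbf t\}$ and are called *propositional*. For these, we abbreviate $\mathit{def}(p)$ by $p$. The complement of $p$ never holds.

We write $h\sqsubseteq t$ if $\mathit{dom}(h)\subseteq\mathit{dom}(t)$ and $h(x)\preceq t(x)$ for all $x\in\mathit{dom}(h)$. This is the inclusion of downward closures used in [2]. An *interpretation* is a pair $\langle h,t\rangle$ with $h\sqsubseteq t$. Formulas are built from atoms and $\bot$ by $\wedge,\vee,\to$, with $\neg\varphi$ standing for $\varphi\to\bot$ and the usual abbreviations $\top$ and $\leftrightarrow$. Satisfaction is defined as follows:

1. $\langle h,t\rangle\not\models\bot$;
2. $\langle h,t\rangle\models c$ iff $h\models c$ and $t\models c$;
3. $\wedge$ and $\vee$ are evaluated classically;
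4. $\langle h,t\rangle\models\varphi\to\psi$ iff, for both $v\in\{h,t\}$, $\langle v,t\rangle\models\varphi$ implies $\langle v,t\rangle\models\psi$.

We write $t\models\varphi$ for $\langle t,t\rangle\models\varphi$, which is classical satisfaction. We use three standard consequences without comment. First, $\langle h,t\rangle\models\varphi$ implies $t\models\varphi$. Second, $\langle h,t\rangle\models\neg\varphi$ iff $t\not\models\varphi$. Third, the truth of $\varphi$ at $\langle h,t\rangle$ is determined by the truth of its atoms at $\langle h,t\rangle$ and at $t$.

A *theory* is a set of formulas. Two theories are *equivalent* if the same interpretations satisfy them. A valuation $t$ is an *equilibrium model* of $\Gamma$ if $t\models\Gamma$ and $\langle h,t\rangle\models\Gamma$ implies $h=t$. Such a model defines only variables occurring in $\Gamma$.

Three signatures serve as examples. Besides the truth sort, $\Sigma_d$ has the domain $(\mathbb N,\le)$ and the atoms $x-y\le d$ for $d\in\mathbb Z$. Here $\mathit{def}(x)$ is $x-x\le0$. The signature $\Sigma_b$ adds the bounds $x\le d$ and $x\ge d$. The signature $\Sigma_\ell$ has all linear inequalities with integer coefficients, over $(\mathbb N,\le)$ or $(\mathbb Z,\le)$.

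Some results need one of two further conditions.

- **(B)** For each variable $x$ and value $d$ of its sort, there is an atom $x\succeq d$ with sole variable $x$. Moreover, no domain has an infinite strictly descending chain that is bounded from below.
- **(L)** Every set of atoms that has a solution has a $\sqsubseteq$-least one.

Clearly, $\Sigma_b$ and $\Sigma_\ell$ satisfy (B). It is well known that $\Sigma_d$ satisfies (L). To see this, let $m$ assign to each occurring variable its least value over all solutions. Given a constraint $x-y\le d$, choose a solution $v$ with $v(y)=m(y)$. Then $m(x)\le v(x)\le m(y)+d$.

## 3 Theories with external atoms

**Syntax.** A *specification* is a pair $G=(\Gamma,E)$ of a theory and a set of *external* atoms. It is finite if both components are. Unions are taken componentwise, and a theory $\Gamma$ is identified with $(\Gamma,\emptyset)$. We let

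$$\tau_c(G)=\Gamma\cup\{\mathit{def}(x)\mid c\in E,\ x\in\mathit{vars}(c)\},$$

$$\tau_b(G)=\Gamma\cup\sigma(E),\qquad\text{where }\sigma(E)=\{c\vee\overline c\mid c\in E\}.$$

**Semantics.** A valuation $t$ is a *model* of $G$ if $t\models\tau_c(G)$. It is *stable* if, in addition, there is no $h\subsetneq t$ with $\langle h,t\rangle\models\tau_c(G)$. This is stability in $\mathrm{HT}_c$, as used for hybrid solvers in [4, 5]. The interpretations involved have the form $\langle t|_Y,t\rangle$, and by (A1),

$$\langle t|_Y,t\rangle\models c\quad\text{iff}\quad t\models c\ \text{ and }\ \mathit{vars}(c)\subseteq Y. \tag{3}$$

We write $v\le_E t$ if $v\sqsubseteq t$, $\mathit{dom}(v)=\mathit{dom}(t)$, and $v$ and $t$ satisfy the same atoms of $E$. A stable model $t$ of $G$ is *canonical* if $G$ has no stable model $v<_E t$.

For a program of [2], let $\Gamma$ consist of its rules and $E$ of the difference constraints in its bodies. The canonical models over $\Sigma_d$ are then exactly its *clingo*[DL]-stable models. The only change in presentation is that our sorts, with domain $\mathbb N$, enforce the domain and non-negativity conditions that [2] imposes separately. With the same convention, $\tau_b$ is the translation of [2].

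Note that $E$ must be read as the set of body constraints in [2, Theorem 2]. With $E=\emptyset$, the translation $\tau_b$ of (2) misses the model in which $p$ holds.

**Tameness.** We call $G=(\Gamma,E)$ *tame* if, for all models $v\le_E t$ of $G$ and all sets $Y$ of variables,

$$\langle v|_Y,v\rangle\models\tau_c(G)\quad\text{implies}\quad\langle t|_Y,t\rangle\models\tau_c(G). \tag{4}$$

Informally, passing to a model with smaller values never removes a justification. In particular, if $G$ is tame and $t$ is stable, then every model $v\le_E t$ is stable.

Call an atom *rigid* if any two valuations $v\le_E t$ agree on it, and a formula rigid if all its atoms are. External atoms, the atoms $\mathit{def}(x)$, and atoms over sorts ordered by identity are rigid.

**Proposition 1.** *Unions of tame specifications are tame. Moreover, $(\Gamma,E)$ is tame if each formula in $\Gamma$ is*

1. *rigid, or*
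2. *of the form $\neg\varphi$, or*
3. *of the form $\psi$ or $\varphi\to\psi$, where $\varphi$ is rigid and $\psi$ is built by $\wedge$ and $\vee$ from atoms that all have the same variables.*

*Proof.* The first claim holds because $\tau_c$ commutes with unions and $\le_E$ shrinks as $E$ grows.

For the second, assume the premise of (4). By (3), rigid formulas have the same truth value at $\langle v|_Y,v\rangle$ and $\langle t|_Y,t\rangle$. This settles the first form and the facts added by $\tau_c$. The second form only requires that $t$ be a model.

For the third, take $\varphi=\top$ if there is no antecedent, and suppose $\langle t|_Y,t\rangle\models\varphi$. Then $\langle v|_Y,v\rangle$ satisfies $\varphi$, hence $\psi$, hence some atom of $\psi$. Thus $Y$ contains all variables of $\psi$. Since $t\models\psi$, we obtain $\langle t|_Y,t\rangle\models\psi$. ∎

Accordingly, (1) is tame. Theory (2) is not, as witnessed by $v=\{(p,\mathbf t),(x,0),(y,1)\}$, $t=\{(p,\mathbf t),(x,0),(y,2)\}$, and $Y=\{x,y\}$.

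## 4 Theories with external atoms in $\mathrm{HT}_b$

The translation $\tau_b$ fails on (1) because $h$ and $t$ must satisfy the same disjunct. We therefore translate each formula twice. One copy tests which variables are justified, and the other tests whether $h$ is a classical model.

For an atom $c$ and a formula $\varphi$, let

$$\mathit{def}(c)=\bigwedge_{x\in\mathit{vars}(c)}\mathit{def}(x),\qquad s_c=\big(\mathit{def}(c)\to c\vee\overline c\big),\qquad \kappa_\varphi=\bigwedge_{c\text{ in }\varphi}s_c .$$

We obtain $\varphi^\flat$ from $\varphi$ by replacing each atom $c$ with $\neg\neg c\wedge\mathit{def}(c)$. We obtain $\varphi^\sharp$ by simultaneously replacing each $\bot$ with $\kappa_\varphi$ and each atom $c$ with $s_c\leftrightarrow(\neg c\to\kappa_\varphi)$. The treatment of $\bot$ adapts the familiar way of eliminating negation from truth-preserving Boolean functions. Our translation is

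$$\tau_u(\Gamma,E)=\{\varphi^\flat\wedge\varphi^\sharp\mid\varphi\in\Gamma\}\cup\sigma(E).$$

It commutes with unions and introduces no variables. Over our three example signatures, its size is at most quadratic.

**Lemma 1.** *Let $\langle h,t\rangle$ be an interpretation and $\varphi$ a formula.*

1. *$\langle h,t\rangle\models\varphi^\flat$ iff $\langle t|_{\mathit{dom}(h)},t\rangle\models\varphi$.*
2. *If $h\subseteq t$, then $\langle h,t\rangle\models\varphi^\sharp$.*
3. *If $\mathit{dom}(h)=\mathit{dom}(t)$ and $t\models\varphi$, then $\langle h,t\rangle\models\varphi^\sharp$ iff $h\models\varphi$.*

*Proof.* Item 1 holds for atoms by (3), and in general by induction.

For the other items, let $\kappa=\kappa_\varphi$. For a subformula $\psi$ of $\varphi$, let $\psi^\sharp$ be the corresponding subformula of $\varphi^\sharp$. An interpretation satisfying $\kappa$ satisfies the replacements of $\bot$ and of all atoms. It therefore satisfies every $\psi^\sharp$, since these are built from the replacements by $\wedge,\vee,\to$.

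If $h\subseteq t$, then $\langle h,t\rangle\models\kappa$ by (A1) and (A2). This proves item 2. It also shows that every valuation classically satisfies $\kappa$ and all $\psi^\sharp$.

Under the hypothesis of item 3, $\langle h,t\rangle\models s_c$ iff $h$ and $t$ agree on $c$. If $\langle h,t\rangle\models\kappa$, both sides of item 3 are thus true.

Suppose instead that $\langle h,t\rangle\not\models\kappa$. Then $\langle h,t\rangle\models\neg c\to\kappa$ iff $t\models c$. The formulas $s_c$, $\neg c\to\kappa$, and $\psi^\sharp$ all hold at $t$, so connectives between them are evaluated classically at $\langle h,t\rangle$. Hence $c^\sharp$ holds iff the statements "$h$ and $t$ agree on $c$" and "$t\models c$" have the same truth value, that is, iff $h\models c$. Since $\bot^\sharp$ fails, induction gives $\langle h,t\rangle\models\psi^\sharp$ iff $h\models\psi$. ∎

**Proposition 2.** *Let $G=(\Gamma,E)$ be any specification. Then $t$ is an equilibrium model of $\tau_u(G)$ iff $t$ is a stable model of $G$ and $G$ has no model $v<_E t$.*

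*Proof.* Lemma 1 with $h=t$ shows that $t\models\tau_u(G)$ iff $t$ is a model of $G$. Assume this, and let $h\sqsubseteq t$. For $c\in E$, we have $\langle h,t\rangle\models c\vee\overline c$ iff $h$ defines $\mathit{vars}(c)$ and agrees with $t$ on $c$. Lemma 1 now yields the following.

- If $h\subseteq t$, then $\langle h,t\rangle\models\tau_u(G)$ iff $\langle h,t\rangle\models\tau_c(G)$.
- If $\mathit{dom}(h)=\mathit{dom}(t)$, then $\langle h,t\rangle\models\tau_u(G)$ iff $h$ is a model of $G$ and $h\le_E t$.
- If $\langle h,t\rangle\models\tau_u(G)$, then $\langle t|_{\mathit{dom}(h)},t\rangle\models\tau_c(G)$.

The first two statements give the direction from left to right, and the last two give the converse. ∎

Thus the equilibrium models of $\tau_u(G)$ are always canonical. To say when all canonical models are obtained, we make the competing translations precise.

A *language* is a set $\mathcal K$ of specifications that is closed under binary union and contains all finite sets of atoms, viewed as theories of facts. If it has an infinite member, it must contain all sets of atoms. A *modular translation* for $\mathcal K$ is a map $\rho$ from $\mathcal K$ to theories over some extension of $\Sigma$ satisfying (A1), such that for all $G,G'\in\mathcal K$:

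1. the canonical models of $G\cup G'$ are exactly the restrictions, to the variables of $\Sigma$, of the equilibrium models of $\rho(G)\cup\rho(G')$;
2. if $G$ and $G'$ share no formula and no external atom, then $\rho(G)$ and $\rho(G')$ share no auxiliary variable.

The case $G=G'$ is included. The extension may add sorts, variables, and atoms, and $\rho$ need not be computable.

We can now state the main result.

**Theorem 1.** *Let $\Sigma$ be a signature satisfying (A1)–(A3).*

1. *The canonical models of a tame specification $G$ are exactly the equilibrium models of $\tau_u(G)$.*
2. *If a language has any modular translation, then $\tau_u$ is a modular translation for it.*
3. *Assume (B). Let $\mathcal K$ be a language of finite specifications that contains $\{\mathit{def}(x)\to c\}$ for every variable $x$ and every atom $c$ with one variable. Then $\mathcal K$ has a modular translation iff all its members are tame.*

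Testing modularity by adding facts is a standard method, see e.g. [12]. The context in the proof of item 3 extends the one of [11] by lower bounds.

*Proof.* **Item 1.** By tameness, every model $\le_E$-below a stable model is stable. The condition in Proposition 2 is therefore the definition of a canonical model.

**Item 2.** Let $\rho$ be a modular translation for $\mathcal K$, and let $t$ be a canonical model of $G=(\Gamma,E)\in\mathcal K$. By Proposition 2, and since $\tau_u$ commutes with unions, it suffices to show that $G$ has no model $v<_E t$.

Let $F$ contain $\mathit{def}(x)$ for all $x\in\mathit{dom}(t)$, together with those atoms of $G$ and complements of atoms of $G$ that $t$ satisfies. If $G$ is finite, so is $F$, because $t$ defines only variables of $G$.

We claim that $t$ is a canonical model of $F$. It is stable because of the facts $\mathit{def}(x)$. Any $v\le_\emptyset t$ satisfying $F$ agrees with $t$ on all atoms of $G$. By (3), such a $v$ is a stable model of $G$ with $v\le_E t$, so $v=t$.

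Now put

$$F_0=\{\mathit{def}(x)\mid x\in\mathit{dom}(t)\}\setminus\Gamma,\qquad F_1=F\setminus F_0 .$$

Choose equilibrium models $r$ of $\rho(G)$ and $s$ of $\rho(F_0)\cup\rho(F_1)$ that both restrict to $t$. Let $Z$ be the set of auxiliary variables of $\rho(F_0)$. They occur neither in $\rho(G)$ nor in $\rho(F_1)$, and so $r$ leaves them undefined. The valuation $w=r\cup s|_Z$ satisfies $\rho(G)\cup\rho(F_0)$.

Suppose $\langle h,w\rangle\models\rho(G)\cup\rho(F_0)$. Deleting $Z$ from both components gives an interpretation satisfying $\rho(G)$ with second component $r$. Hence $h$ coincides with $w$ outside $Z$. Let $s'$ coincide with $h$ on $Z$ and with $s$ elsewhere. The interpretation $\langle s',s\rangle$ coincides with $\langle h,w\rangle$ on the variables of $\rho(F_0)$, and with $\langle s,s\rangle$ on those of $\rho(F_1)$. It thus satisfies both theories, which gives $s'=s$ and $h=w$.

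So $w$ is an equilibrium model, and $t$ is a canonical model of $G\cup F_0$. This specification contains $\mathit{def}(x)$ for every $x\in\mathit{dom}(t)$. Any model $v<_E t$ of $G$ would therefore be a stable model of $G\cup F_0$, which is impossible.

**Item 3.** Sufficiency follows from item 1. For necessity, suppose $G=(\Gamma,E)\in\mathcal K$ is not tame. Take models $u\le_E t$ and a set $Y$ with

$$\langle u|_Y,u\rangle\models\tau_c(G),\qquad \langle t|_Y,t\rangle\not\models\tau_c(G).$$

After restricting to the variables of $G$, we may assume that $D=\mathit{dom}(t)$ is finite and $Y\subseteq D$. Since $t$ is a model, $Y\ne D$.

Let $S$ be the set of models $w$ of $G$ with $u\le_E w\le_E t$ and $\langle w|_Y,w\rangle\not\models\tau_c(G)$. Then $t\in S$ and $u\notin S$. An infinite strictly descending chain in $S$ would descend infinitely often in one variable, contrary to (B). Hence $S$ has a minimal element $v$.

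Consider the following member of $\mathcal K$:

$$\begin{aligned}R={}&\{\mathit{def}(y)\mid y\in Y\}\ \cup\ \{\mathit{def}(x)\to\mathit{def}(z)\mid x,z\in D\setminus Y\}\\ &\cup\ \{\mathit{def}(x)\to x\succeq u(x)\mid x\in D\}.\end{aligned}$$

A valuation $w$ with domain $D$ satisfies $R$ iff $u\sqsubseteq w$. In that case, $w|_Y$ is the one and only $h\subsetneq w$ with $\langle h,w\rangle\models R$. Therefore the stable models $w\le_E t$ of $G\cup R$ are exactly the members of $S$, and $v$ is a canonical model of $G\cup R$.

However, $u$ is a model of $G\cup R$ with $u<_E v$. By Proposition 2, $v$ is not an equilibrium model of $\tau_u(G\cup R)$. By item 2, $\mathcal K$ has no modular translation. ∎

By Proposition 1, the finite tame specifications themselves form a language as in item 3. Under (B), they are thus the greatest such language with a modular translation. This applies in particular to $\Sigma_b$ and $\Sigma_\ell$.

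## 5 Logic programs with constraints in $\mathrm{HT}_b$

For programs, simpler translations suffice, and one of them also captures strong equivalence.

**Syntax.** In this section, a *constraint atom* is an atom without propositional variables, and formulas are built from propositional and constraint atoms. A *program* $P$ is a set of

- *regular rules*, which are arbitrary formulas, and
- *constraint rules* $c\leftarrow\varphi$, with a constraint atom as head and an arbitrary formula as body.

Let $P^r$ be the set of regular rules, and let $E_P$ be the set of constraint atoms occurring in regular rules or in bodies. We identify $P$ with the specification

$$\big(P^r\cup\{\varphi\to c\mid (c\leftarrow\varphi)\in P\},\ E_P\big),$$

which is tame by Proposition 1. When a set of constraint atoms is used as a program, it stands for the facts $c\leftarrow\top$.

The programs of [2] are a special case, with heads $p$ and $\bot$ giving regular rules. Disjunctive rules are covered as well, and so are finite ground aggregates read as formulas [9].

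**Semantics.** We modify $\tau_b$ by doubly negating the bodies of constraint rules:

$$\tau_s(P)=P^r\cup\{\neg\neg\varphi\to c\mid (c\leftarrow\varphi)\in P\}\cup\sigma(E_P).$$

Every interpretation satisfying $\tau_s(P)$ satisfies $\tau_b(P)$, and hence $\tau_c(P)$. The three theories have the same classical models.

We split a valuation $t$ into its propositional part $t^p$, viewed also as a set of atoms, and the remainder $t^c$. Define

$$\begin{aligned}\mathcal H_P(t)&=\{H\subseteq t^p\mid\langle H\cup t^c,t\rangle\models P^r\},\\ A_P(t)&=\{c\mid (c\leftarrow\varphi)\in P,\ t\models\varphi\}\ \cup\ \{e\mid c\in E_P,\ e\in\{c,\overline c\},\ t\models e\}.\end{aligned}$$

Observe that $\mathcal H_{P\cup R}(t)=\mathcal H_P(t)\cap\mathcal H_R(t)$ and $A_{P\cup R}(t)=A_P(t)\cup A_R(t)$.

**Lemma 2.** *Let $t$ be a model of a program $P$.*

1. *If $v^p=t^p$, then $v\models A_P(t)$ iff $v$ is a model of $P$ that agrees with $t$ on $E_P$. In this case, $A_P(v)=A_P(t)$.*
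2. *If $h\sqsubseteq t$, then $\langle h,t\rangle\models\tau_s(P)$ iff $h^p\in\mathcal H_P(t)$ and $h\models A_P(t)$.*

*Proof.* In item 1, either side implies that $v$ defines the variables of $E_P$ and agrees with $t$ on $E_P$. Then $v$ and $t$ satisfy the same regular rules and the same bodies. Hence $A_P(v)=A_P(t)$, and $v$ is a model iff it satisfies the heads collected in this set.

In item 2, $\langle h,t\rangle$ satisfies $\sigma(E_P)$ and all formulas $\neg\neg\varphi\to c$ iff $h\models A_P(t)$. In that case, $\langle h,t\rangle$ and $\langle h^p\cup t^c,t\rangle$ agree on all atoms of $P^r$, and hence on $P^r$. ∎

The following correspondence holds for all signatures satisfying (A1)–(A3). Over $\Sigma_d$, and for the rules considered in [2], the equivalence of (a) and (b) is [2, Theorem 2].

**Theorem 2.** *For a program $P$ and a valuation $t$, the following are equivalent:*

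- *(a) $t$ is a canonical model of $P$;*
- *(b) $t$ is an equilibrium model of $\tau_b(P)$;*
- *(c) $t$ is an equilibrium model of $\tau_s(P)$;*
- *(d) $t$ is a model of $P$, $\mathcal H_P(t)=\{t^p\}$, and $t^c$ is a $\sqsubseteq$-minimal solution of $A_P(t)$.*

*Proof.* Each condition makes $t$ a model of $P$. Lemma 2(2) gives (c)⇔(d). Since $\tau_s(P)$ entails $\tau_b(P)$, we have (b)⇒(c).

(d)⇒(b). Let $\langle h,t\rangle\models\tau_b(P)$. By $\sigma(E_P)$, the valuations $h$ and $t$ agree on all external atoms and their complements. Thus $h^p\in\mathcal H_P(t)$, and so $h^p=t^p$. Every body then has the same truth value at $\langle h,t\rangle$ as at $t$. Hence $h\models A_P(t)$, and $h^c=t^c$ by minimality.

(b)⇒(a). If $h\subseteq t$ and $\langle h,t\rangle\models\tau_c(P)$, then $\langle h,t\rangle\models\tau_b(P)$. So $t$ is stable. Any model $v\le_{E_P}t$ satisfies $A_P(t)$ by Lemma 2(1), and therefore equals $t$ by (d).

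(a)⇒(c). Let $\langle h,t\rangle\models\tau_s(P)$ and $g=t|_{\mathit{dom}(h)}$. Then $g^p=h^p$. Also $g\models A_P(t)$, since $t$ satisfies this set and $h$ defines its variables. By Lemma 2(2), $\langle g,t\rangle$ satisfies $\tau_s(P)$, and hence $\tau_c(P)$. Stability gives $\mathit{dom}(h)=\mathit{dom}(t)$. By Lemma 2(1), $h$ is a model with $h\le_{E_P}t$. It is stable by tameness, so $h=t$. ∎

**Strong equivalence.** Programs $P$ and $Q$ are *strongly equivalent* if $P\cup R$ and $Q\cup R$ have the same canonical models for every program $R$. The three programs may have different external atoms.

**Theorem 3.** *Assume (L) or (B). Two programs $P$ and $Q$ are strongly equivalent iff $\tau_s(P)$ and $\tau_s(Q)$ are equivalent in $\mathrm{HT}_b$.*

*If they are not, they are separated by a context consisting of facts and propositional rules $p\to q$. This context can be chosen finite if $P$ and $Q$ are finite.*

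*Proof.* Sufficiency follows from Theorem 2, since $\tau_s$ commutes with unions.

Conversely, suppose no context of the stated kind separates $P$ and $Q$. By (A1), we need only consider valuations defined on variables of $P\cup Q$. All contexts below are then finite if $P$ and $Q$ are. By symmetry and Lemma 2(2), it suffices to prove the following for every such model $t$ of $P$:

- (i) $t$ is a model of $Q$;
- (ii) $\mathcal H_P(t)\subseteq\mathcal H_Q(t)$;
- (iii) every $h\sqsubseteq t$ with $h^p=t^p$ and $h\models A_P(t)$ satisfies $A_Q(t)$.

*Preparation.* Let $C$ consist of the constraint atoms of $P\cup Q$ and their complements. We choose a set $F$ of constraint atoms and a valuation $s$ such that $s^p=t^p$, $s$ agrees with $t$ on $C$, and $s^c$ is the least solution of $F$.

Under (B), take $s=t$ and $F=\{x\succeq t(x)\mid x\in\mathit{dom}(t^c)\}$. Under (L), take $F=\{c\in C\mid t\models c\}$ and let $s^c$ be its least solution. Then $s\sqsubseteq t$. For each complementary pair in $C$, either one member is in $F$, or one of its variables is undefined in $t$ and hence in $s$. So $s$ and $t$ agree on $C$.

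In both cases, replacing $t$ by $s$ affects neither being a model of $P$ or $Q$ nor the sets $\mathcal H_P$ and $\mathcal H_Q$.

*Proof of (i).* Let $R=F\cup t^p$. By Theorem 2(d), $s$ is a canonical model of $P\cup R$, and hence of $Q\cup R$. Thus $s$ and $t$ are models of $Q$.

*Proof of (ii).* Suppose $H\in\mathcal H_P(t)\setminus\mathcal H_Q(t)$. By (i), $H\ne t^p$. As in [11], let

$$R=F\cup H\cup\{p\to q\mid p,q\in t^p\setminus H\}.$$

Then $\mathcal H_R(s)=\{H,t^p\}$. By Theorem 2(d), $s$ is canonical for $Q\cup R$ but not for $P\cup R$, a contradiction.

*Proof of (iii).* Suppose $h\not\models A_Q(t)$. By Lemma 2(1), $h$ is a model of $P$ with $A_P(h)=A_P(t)$. By (i), it is a model of $Q$. Lemma 2(1) for $Q$ then shows that $h$ and $t$ disagree on an atom of $E_Q$. Consequently, $A_Q(h)$ and $A_Q(t)$ have no common solution.

We construct some $g\in\{h,t\}$, a set $F'\supseteq A_P(t)$ of constraint atoms, and a minimal solution $w$ of $F'\cup A_Q(g)$ that is not a minimal solution of $F'$.

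Under (L), let $F'=A_P(t)$, with least solution $m$. Choose $g\in\{h,t\}$ such that $m\not\models A_Q(g)$. The set $F'\cup A_Q(g)$ is satisfied by $g$, so it has a least solution $w$. Then $m\sqsubseteq w$ and $m\neq w$.

Under (B), let $g=t$, and extend $h^c$ to a valuation $u$ on $\mathit{dom}(t^c)$ using the values of $t$. Then $u$ satisfies $A_P(t)$ and $A_Q(h)$, and so it does not satisfy $A_Q(t)$. Put

$$F'=A_P(t)\cup\{x\succeq u(x)\mid x\in\mathit{dom}(u)\}.$$

Consider the solutions of $F'\cup A_Q(t)$ that are $\sqsubseteq t^c$. They include $t^c$, have domain $\mathit{dom}(u)$, and lie above $u$. In any non-empty chain of them, each variable attains a least value by (B). On each finite set of variables, the pointwise minimum coincides with some member of the chain. By (A1), it is again a solution. Zorn's lemma now gives a minimal solution $w$, and $u$ is a strictly smaller solution of $F'$.

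In either case, let $R=F'\cup t^p$ and $z=t^p\cup w$. By Lemma 2(1), $z$ is a model of $P$ and of $Q$, and

$$A_{P\cup R}(z)=F',\qquad A_{Q\cup R}(z)=F'\cup A_Q(g).$$

By Theorem 2(d), $z$ is canonical for $Q\cup R$ but not for $P\cup R$, a contradiction. ∎

Over $\Sigma_d$, the separating contexts lie within the syntax of [2]. Theorem 3 therefore also characterizes strong equivalence for that language.

Neither $\tau_b$ nor $\tau_c$ can take the place of $\tau_s$. For $\tau_b$, consider

$$P_1=\{x-y\le0\leftarrow p\},\qquad P_2=\{x-y\le0\leftarrow\neg\neg p\}.$$

These programs are strongly equivalent by Theorem 3. Yet after adding the formula $\mathit{def}(x)\to p$, the valuation $\{(p,\mathbf t),(x,0),(y,0)\}$ is an equilibrium model with $\tau_b(P_2)$ but not with $\tau_b(P_1)$.

For $\tau_c$, start from the fact $x-y\le-1$ and add the tautological rule $p\wedge(x-y\le-2)\to p$. The two $\tau_c$-translations are equivalent. However, the new external atom creates the additional canonical model $\{(x,0),(y,2)\}$.

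The chain condition in (B) cannot be dropped from Theorem 3. Take the domain $(\mathbb Q,\le)$, with strict and non-strict bounds and the atoms required by (A2) and (A3). Let $P$ be the fact $x\ge0$, and let $Q$ add the regular rule $x\le1\to x\le1$. For any context $R$ and model $t$, the set $A_{P\cup R}(t)$ confines each of its variables to an interval, and $A_{Q\cup R}(t)$ adds $x\le1$ or $x>1$. If $t(x)$ can be lowered within its interval, it can be lowered without violating the added atom. So $P$ and $Q$ are strongly equivalent by Theorem 2(d). Nevertheless, $\langle\{(x,0)\},\{(x,2)\}\rangle$ satisfies $\tau_s(P)$ but not $\tau_s(Q)$.

## 6 Computational complexity

We now consider finite inputs with numbers written in binary.

**Proposition 3.** *Over each of $\Sigma_d$, $\Sigma_b$, and $\Sigma_\ell$, strong equivalence of finite programs and tameness of finite specifications are coNP-complete.*

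*Proof.* By Theorem 3 and (4), a counterexample consists of two $\sqsubseteq$-comparable valuations and, for tameness, a set $Y$. Guess $Y$, both domains, and the truth values of all occurring atoms and their complements under both valuations. Check that the guess respects (A1) and (A2), and evaluate the formulas in polynomial time. What remains is the solvability of a system of integer linear inequalities, which is in NP [13].

For hardness, write a set $\Phi$ of clauses as a program $P_\Phi$ of integrity constraints, using variables not in (2). Then $\Phi$ is unsatisfiable iff $P_\Phi$ is strongly equivalent to $\{\bot\}$. Likewise, $\Phi$ is unsatisfiable iff the union of $P_\Phi$ and (2) is tame, since any model of $\Phi$ extends the witness given after Proposition 1. ∎

One may ask whether giving up modularity permits an efficient translation of all specifications. It does not, unless the polynomial hierarchy collapses. The proof uses the saturation technique of [7].

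**Proposition 4.** *Over $\Sigma_b$, deciding whether a given valuation is a canonical model of a finite specification is $\Pi_2^p$-complete.*

*Unless $\Sigma_2^p=\Pi_2^p$, no polynomial-time translation into theories over $\Sigma_b$, even with auxiliary variables of both sorts, yields the canonical models of every finite specification as the restrictions of its equilibrium models.*

*Proof.* Stability is in coNP, and valuations below the given one have polynomial size. This gives membership.

For hardness, consider $\forall a_1\dots a_n\exists b_1\dots b_m\,\Phi$ with $\Phi$ in conjunctive normal form. Take no external atoms and the formulas

$$\mathit{def}(x_i),\qquad b_j\vee b_j',\qquad q\to b_j\wedge b_j',\qquad x_0\ge1\wedge\dots\wedge x_n\ge1\to q$$

for $0\le i\le n$ and $1\le j\le m$. For each clause, add an implication from the conjunction of the complements of its literals to $q$. Here $a_i,\neg a_i,b_j,\neg b_j$ are written as $x_i\ge1$, $x_i\le0$, $b_j$, $b_j'$, respectively.

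Let $t$ make all propositional atoms true and assign $1$ to each $x_i$. Every $v\le_\emptyset t$ is a model, and any $h\subsetneq v$ witnessing its instability must omit $q$. Hence $t$ is stable. A valuation $v<_\emptyset t$ is unstable iff $\Phi$ is satisfiable under $a_i:=v(x_i)$. Every assignment to the $a_i$ arises from such a $v$, by taking $v(x_0)=0$. So $t$ is canonical iff the quantified formula is true.

For the second claim, consider an equilibrium model of a finite theory with $k$ integer variables and constants of absolute value at most $K$. Sort its integer values together with $0$. If two consecutive values differed by more than $K+1$, lowering all values above the gap by one would change the truth of no atom of the theory. This would contradict equilibrium, so all values are at most $k(K+1)$.

Whether a valuation extends to an equilibrium model can therefore be decided in $\Sigma_2^p$. A translation as stated would give $\Pi_2^p\subseteq\Sigma_2^p$. ∎

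## 7 Conclusion

We have extended the correspondence of [2] between canonical and equilibrium models to all tame specifications. The translation $\tau_u$ achieves whatever a modular translation into $\mathrm{HT}_b$ can achieve. Under condition (B), tameness marks the exact boundary for languages of finite specifications containing the one-premise rules of Theorem 1(3).

For programs, and under (L) or (B), the translation $\tau_s$ also turns strong equivalence into logical equivalence. This gives a complete test for context-independent program simplifications under the *clingo*[DL] semantics of [2]. We leave open the exact boundary for infinite specifications and a general characterization of strong equivalence over dense domains.
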